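\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}

\title{Exact and asymptotically lossless tests of exponentiality under unknown right censoring based on a replacement model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test of exponentiality based on normalized dynamic survival extropy (NDSE) is exact for complete samples, but only asymptotic under random censoring. We close this gap for all scale-invariant tests at once. The censored observations are replayed through a life test with replacement, and each failing item is ranked by age among the items in service. Under exponentiality the randomized ranks are exactly independent and uniform, for every sample size, every rate and every censoring mechanism independent of the lifetimes. They define a complete sample to which any scale-invariant test applies with its usual critical values. Asymptotically the reduction loses no information. A single exact test attains the optimal Bahadur slope against every alternative with finite mean follow-up time, and exact tests attain the local power envelope of a statistician who knows the censoring law. The NDSE test becomes exact, unbiased against increasing failure rate and consistent against increasing NDSE. We also obtain exact confidence sets for the Weibull shape. Finally, no exact test has any power if censoring may depend arbitrarily on earlier failures.
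\end{abstract}

\section{Introduction}

Lad et al.\ (2015) introduced extropy as a dual of Shannon entropy, and Jahanshahi et al.\ (2020) studied its cumulative residual version $-\frac12\int_0^\infty\bar F^2$. Kandpal and Gupta (2024) evaluated this measure for the time to failure under replacement at age $t$. They obtained the normalized dynamic survival extropy
\begin{equation}
\eta(t)=-\frac12\,\frac{\int_0^t\bar F^2(u)\dd u}{1-\bar F^2(t)},
\end{equation}
which is constant only for exponential distributions. A distribution is called INDSE if $\eta$ is nondecreasing. Their test of exponentiality against INDSE rejects for small values of
\begin{equation}\label{KG}
\widehat\Delta^*=1-\frac{3}{\bar X}\binom n3^{-1}\sum_{i<j<k}\min(X_i,X_j,X_k),
\end{equation}
and they found its exact null distribution. For censored data they used inverse probability weights and a normal approximation.

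Let $X_1,\dots,X_n$ be independent lifetimes with an absolutely continuous distribution $F$ and hazard rate $h$. Let $C=(C_1,\dots,C_n)\in(0,\infty]^n$ be a vector of censoring times, independent of the lifetimes and with an unknown law. We observe $T_i=\min(X_i,C_i)$ and $\delta_i=I(X_i\le C_i)$. A test is \emph{exact} if it rejects with probability equal to $\alpha$ for every exponential $F$ and every law of $C$.

Epstein (1960) and Barlow and Proschan (1969) gave exact tests based on the total time on test, for designs that fix the number of failures in advance. Aalen and Hoem (1978) developed the underlying time change for counting processes. Gill (1986), the closest earlier work, showed that the total time on test plot keeps its \emph{large-sample} null law when the number of failures is random. Other tests for random censoring are calibrated by a limit law or by resampling. See Koul and Susarla (1980), Chen et al.\ (1983), Kattumannil and Anisha (2019), Cupari\'c and Milo\v sevi\'c (2022), and Escanciano and de U\~na-\'Alvarez (2026). To our knowledge, no exact and efficient test of exponentiality under unknown censoring has been available.

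In this paper we construct one map from censored samples to complete samples that is exact under the null hypothesis and asymptotically lossless under alternatives. It uses the replacement model behind NDSE as an algorithm: a censored item is treated as one that was replaced before it failed. Two ingredients are classical. The identity of the failing item in a risk set is free of the baseline hazard (Cox, 1975), and that item can be ranked by a covariate (O'Brien, 1978). In the original sample all items at risk have the same age, so ranking by age says nothing. The replay puts items of different ages in the same risk set, and its equilibrium age distribution turns out to be the one that preserves the information.

Section \ref{S2} gives the construction and its exact distribution. Section \ref{S3} proves consistency and efficiency. Section \ref{S4} shows that the independence of $C$ and the lifetimes cannot simply be dropped, and that randomization is unavoidable.

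For asymptotic statements the $C_i$ are independent with a common distribution $G$, which is arbitrary. We write
\[
y=\bar F\bar G,\qquad \tau=\sup\{t:y(t)>0\},\qquad \mu=\int_0^\infty y,\qquad p=\int_0^\infty hy=P(\delta=1).
\]

\begin{definition}
Suppose that $p>0$ and $\mu<\infty$, and put $Q(t)=\mu^{-1}\int_0^ty$. The reduced density of $(F,G)$ is
\[
\rho(u)=\frac{\mu}{p}\,h\big(Q^{-1}(u)\big),\qquad 0<u<1.
\]
\end{definition}

This is the density of $Q(T)$ given $\delta=1$. It is uniform exactly when $h$ is constant almost everywhere on $(0,\tau)$, the range of ages that can be observed. The next lemma shows that $np$ observations from $\rho$ are as far from uniformity as the censored sample is from exponentiality. Let $P_{F,G}$ be the law of $(T,\delta)$, written $P_{\lambda,G}$ when $h\equiv\lambda$, and let $\KL$ denote Kullback--Leibler divergence.

\begin{lemma}\label{LKL}
The divergence $\KL(P_{F,G}\|P_{\lambda,G})$ is minimized at $\lambda=p/\mu$, with minimum
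\[
\mathcal K(F,G)=p\int_0^1\rho\log\rho .
\]
\end{lemma}
\begin{proof}
The log-likelihood ratio is $\delta\log(h(T)/\lambda)-\int_0^Th+\lambda T$. Its mean is $\int hy\log(h/\lambda)-p+\lambda\mu$. Minimize over $\lambda$ and substitute $u=Q(t)$.
\end{proof}

\section{An exact test under unknown censoring}\label{S2}

We test
\[
H_0: F\text{ is exponential with an unspecified rate}.
\]
The observations are numbered without reference to the lifetimes, for instance at random.

\subsection{Test statistic}

Fix integers $r\ge2$ and $b\ge0$ with $2r\le n$. The \emph{replay} is the following procedure.

\begin{enumerate}
\item Set aside the last $r$ observations as a pilot sample. Let $\widehat p$ be the proportion of them that are uncensored, and put
\begin{equation}\label{m}
m=\max\big\{2,\ \lfloor n\widehat p-nr^{-1/3}\rfloor-b-2r\big\}.
\end{equation}
\item At clock time $0$, place items $1,\dots,r$ in $r$ positions. Item $i$ stays in its position for time $T_i$. Its departure is a failure if $\delta_i=1$ and a planned replacement otherwise. The first unused item among $1,\dots,n-r$ then takes its place, at age zero. The replay ends when a position cannot be refilled.
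\item Ignore the first $b$ departures. At the $j$th failure after them, record the rank $R_j$ of the failing item by age among the $r$ items in service, with rank $1$ for the youngest. Equal ages and simultaneous departures are ordered by item number.
\item Keep $R_1,\dots,R_m$. If fewer than $m$ ranks were recorded, complete the list with independent uniform draws from $\{1,\dots,r\}$. With independent uniform variables $V_j$ on $(0,1)$, put
\[
U_j=(R_j-V_j)/r,\qquad j=1,\dots,m.
\]
\end{enumerate}

Let $U_{(1)}<\dots<U_{(m)}$ be the ordered values, with $U_{(0)}=0$ and $U_{(m+1)}=1$. The \emph{reduced sample} is
\begin{equation}
Z_i=\sum_{l=1}^{i}\frac{U_{(l)}-U_{(l-1)}}{m+2-l},\qquad i=1,\dots,m+1.
\end{equation}
It satisfies $\sum Z_i=1$. With $Z_0=0$, we also have
\[
\sum_{i<j<k}\min(Z_i,Z_j,Z_k)=\sum_{i=1}^{m+1}\binom{m+2-i}{3}(Z_i-Z_{i-1})
=\frac13\sum_{i=1}^{m+1}\binom{m+1-i}{2}\big(U_{(i)}-U_{(i-1)}\big),
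\]
and the last sum equals $\sum_{i<j}\min(U_i,U_j)$. Hence the statistic \eqref{KG} of the reduced sample is
\begin{equation}\label{stat}
\widetilde\Delta=1-3\binom m2^{-1}\sum_{i<j}\min(U_i,U_j).
\end{equation}

\subsection{Distribution of the ranks}

\begin{theorem}\label{Texact}
Let $C$ have any law. The following statements hold conditionally on $C$ and the pilot sample.
\begin{enumerate}
\item[(a)] If $F$ is exponential, then $U_1,\dots,U_m$ are independent and uniform on $(0,1)$.
\item[(b)] If $h$ is nondecreasing, there are independent uniform variables $U_1^0,\dots,U_m^0$ with $U_j\ge U_j^0$ for all $j$. If $h$ is nonincreasing, the same holds with $U_j\le U_j^0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The conditioning fixes $m$ and leaves $X_1,\dots,X_{n-r}$ independent with law $F$. Let $\mathcal F_x$ be the history of the replay up to clock time $x$.

The entry time of item $i$ is determined by items with smaller numbers, and nothing is learned about $X_i$ before the item enters. Given $\mathcal F_x$, the residual lifetimes of the items in service are therefore independent, and that of an item of age $a$ is distributed as $X-a$ given $X>a$. So an item in service at age $a$ fails with intensity $h(a)$. Almost surely no failure coincides with another departure.

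For counting processes with predictable intensities and no common jumps, the conditional probability that a jump belongs to a given process, given the strict past and the jump time, is proportional to its intensity (Br\'emaud, 1981, Chapter II). Let $x_j$ be the time of the $j$th recorded failure, and let $a_{(1)}\le\dots\le a_{(r)}$ be the ages just before it. Then
\begin{equation}\label{mark}
P(R_j=l\mid\mathcal F_{x_j-})=\frac{h(a_{(l)})}{h(a_{(1)})+\dots+h(a_{(r)})},\qquad l=1,\dots,r.
\end{equation}
Put $x_j=\infty$ if there is no such failure. This event belongs to $\mathcal F_{x_j-}$, and on it $R_j$ is uniform by construction. The variables $U_1,\dots,U_{j-1}$ are determined by $\mathcal F_{x_j-}$ and by auxiliary draws made before step $j$.

If $h$ is constant, the right side of \eqref{mark} is $1/r$. Thus $U_j$ is uniform given $U_1,\dots,U_{j-1}$, which proves (a).

If $h$ is nondecreasing, \eqref{mark} gives $P(R_j\le l\mid\mathcal F_{x_j-})\le l/r$. The conditional distribution function $H_j$ of $U_j$ given $U_1,\dots,U_{j-1}$ is continuous and is linear between the points $l/r$. Hence $H_j(u)\le u$. The variables $U_j^0=H_j(U_j)$ are independent and uniform, and $U_j^0\le U_j$. The nonincreasing case is the same with the inequalities reversed.
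\end{proof}

The theorem allows censoring times that are fixed, unequal or dependent on one another. It remains true if \eqref{m} is replaced by any other function of the pilot sample with values in $\{2,3,\dots\}$.

\begin{corollary}\label{Call}
Under $H_0$ and given $m$, every symmetric scale-invariant statistic of $Z_1,\dots,Z_{m+1}$ has the same distribution as for a complete exponential sample of size $m+1$. In particular, rejecting when $\widetilde\Delta$ is below the $\alpha$-quantile of $\widehat\Delta^*$ for sample size $m+1$ is an exact test. Its power is at least $\alpha$ whenever $h$ is nondecreasing, and at most $\alpha$ whenever $h$ is nonincreasing.
\end{corollary}
\begin{proof}
The normalized spacings of $m+1$ exponential variables are independent and identically exponential. Divided by their sum, they are distributed as the spacings of $m$ uniform variables. So $(Z_i)$ is distributed as an ordered exponential sample divided by its sum. The last assertion follows from Theorem \ref{Texact}(b), since \eqref{stat} is nonincreasing in each $U_j$.
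\end{proof}

\begin{corollary}\label{CWeib}
Let $F$ be Weibull with unknown shape $\beta$ and unknown scale. For each $\beta_0>0$, apply any of the above exact tests to the data $(T_i^{\beta_0},\delta_i)$. The set of values $\beta_0$ that are not rejected contains $\beta$ with probability exactly $1-\alpha$, for every law of $C$.
\end{corollary}
\begin{proof}
The variables $X_i^\beta$ are exponential and are censored independently by the $C_i^\beta$.
\end{proof}

\section{Asymptotic properties}\label{S3}

Exactness alone could be achieved by ignoring the data. We now show that the replay keeps all the information. Throughout this section $G$ is fixed and
\begin{equation}\label{tuning}
r\to\infty,\qquad (b+r)/n\to0 .
\end{equation}
For example, one may take $r=\lfloor\sqrt n\rfloor$ and $b=0$. We begin with two observations.

First, at most $r$ items are still in service when the replay ends. So it yields at least $\sum_{i=1}^n\delta_i-b-2r$ ranks. By \eqref{m} and Chebyshev's inequality, as long as $p$ stays bounded away from zero,
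\begin{equation}\label{nopad}
m/n-p\to0\ \text{ in probability},\qquad P(\text{an artificial rank is used})\to0 .
\end{equation}

Second, we may follow item $n-r$ by an infinite supply of fresh independent items. This \emph{extended replay} agrees with the actual one until the latter ends, and each of its failures has a randomized rank $U$. Every entering item is independent of the events that select its position. The $r$ positions therefore run independent renewal processes with spacings distributed as $T$.

Let $Q_x$ be the distribution function of the age in one position at clock time $x$, and let $M(x)$ be the expected number of departures from that position by time $x$. When $p>0$, the law of $T$ is non-lattice. When also $\mu<\infty$, renewal theory (Asmussen, 2003, Chapter V) shows that the number of departures divided by $x$ tends to $1/\mu$ in $L^1$, that $Q$ is the stationary age distribution, and that $Q_x\to Q$ weakly. Since $Q$ is continuous,
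\[
\kappa(x):=\sup_t|Q_x(t)-Q(t)|\to0\qquad(x\to\infty).
\]
Let $K_{x,k}$ be the supremum distance between $Q$ and the empirical distribution function of the ages in $k$ given positions at time $x$. The Dvoretzky--Kiefer--Wolfowitz bound $2e^{-2kz^2}$ for the probability of an empirical deviation above $z$ (Massart, 1990) gives
\begin{equation}\label{DKW}
\big(\E K_{x,k}^2\big)^{1/2}\le k^{-1/2}+\kappa(x).
\end{equation}

\subsection{Consistency}

\begin{theorem}\label{TLLN}
If $p>0$ and $\mu<\infty$, the empirical distribution function of $U_1,\dots,U_m$ converges uniformly, in probability, to the distribution function with density $\rho$.
\end{theorem}
\begin{proof}
Put $x_*=2\mu n/r$, which tends to infinity. In the extended replay, the total number of departures by time $x_*$, divided by $n$, tends to $2$ in $L^1$. So the actual replay ends before $x_*$ with probability tending to one.

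Consider a failure at clock time $x$ and age $T$ in a given position, with rank $R$. The number $(R-1)/(r-1)$ lies between the left and right limits at $T$ of the empirical distribution function of the other $r-1$ ages. It also lies within $1/r$ of $U$. Hence
\[
|U-Q(T)|\le K_{x,r-1}+1/r .
\]
The other positions are independent of the given one. By \eqref{DKW},
\[
\E\sum_{\text{failures before }x_*}|U-Q(T)|
\le r\int_0^{x_*}\Big(\kappa(x)+\frac{2}{\sqrt{r-1}}\Big)\dd M(x)=o\big(rM(x_*)\big)=o(n).
\]
By \eqref{nopad}, with probability tending to one the $U_j$ come from $m=np+o_P(n)$ distinct uncensored items. The whole sample has $np+o_P(n)$ uncensored items, so only $o_P(n)$ are left out. The empirical law of $Q(T_i)$ over all uncensored items converges to $\rho$ by the law of large numbers. Together with the last display, this gives weak convergence in probability. The convergence is uniform because the limit is continuous.
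\end{proof}

\begin{theorem}\label{TINDSE}
Let $F$ be INDSE, and suppose that $h$ is not almost everywhere constant on $(0,\tau)$. Put $S(t)=P(T>t\mid\delta=1)$. Then, in probability,
\[
\widetilde\Delta\to\Delta(F,G):=1-3\int_0^\tau S^2\dd Q<0 .
\]
Consequently the exact test of Corollary \ref{Call} is consistent.
\end{theorem}
\begin{proof}
Define
\[
B(t)=\frac{\int_0^th\bar F^2}{\int_0^t\bar F^2}=-\frac{1}{4\eta(t)},
\]
with $B(t)=0$ when $F(t)=0$. This function is nondecreasing, and $B'=(h-B)\bar F^2/\int_0^t\bar F^2$ almost everywhere. Hence $h\ge B$ almost everywhere.

Since $h$ does not vanish almost everywhere on $(0,\tau)$, we have $p>0$ and $B(t_0)>0$ for some $t_0<\tau$. Thus $h\ge B(t_0)$ almost everywhere on $(t_0,\tau)$. It follows that $\mu<\infty$ and that $S>0$ on $[0,\tau)$. Theorem \ref{TLLN} and \eqref{stat} give the stated limit.

To find its sign, put
\[
J(t)=\int_0^t\big(h(t)-h(s)\big)y(s)S(s)\dd s .
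\]
Using $hy=-pS'$ and Fubini's theorem,
\begin{equation}\label{J}
\int_0^\tau Jy=p\int_0^\tau yS^2-\frac p2\int_0^\tau y(1-S^2)=-\frac{p\mu}{2}\,\Delta(F,G).
\end{equation}
Write $yS=\bar F^2\chi$, where
\[
\chi(t)=p^{-1}\bar G(t)\,\E[\bar G(X)\mid X>t].
\]
This function is positive and nonincreasing on $[0,\tau)$. For almost every $t$ and all $s\le t$,
\[
\int_0^s\big(h(t)-h(v)\big)\bar F^2(v)\dd v=\big(h(t)-B(s)\big)\int_0^s\bar F^2\ge0 .
\]
On $[0,t]$, the function $\chi-\chi(t)$ is almost everywhere a positive mixture of indicators of intervals $[0,s]$. Therefore
\[
J(t)\ge\chi(t)\big(h(t)-B(t)\big)\int_0^t\bar F^2\ge0 .
\]
By \eqref{J}, $\Delta(F,G)\le0$. Equality would force $h=B$ almost everywhere on $(0,\tau)$. Then $B'=0$ and $h$ would be constant there, contrary to assumption.

Finally, the critical value tends to zero as $m\to\infty$, because \eqref{stat} tends to zero for uniform variables.
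\end{proof}

Without censoring, $\Delta(F,G)=1-3\int\bar F^3/\int\bar F$ is the departure measure of Kandpal and Gupta (2024). Theorem \ref{TINDSE} needs no integrability condition on $1/\bar G$, and follow-up may be bounded.

\subsection{Efficiency against fixed alternatives}

Let $q_1,q_2,\dots$ list the positive, rational-valued probability densities on $(0,1)$ that are constant on the dyadic intervals of some order. Put
\[
\Lambda=\sum_{k\ge1}2^{-k}\prod_{j=1}^mq_k(U_j).
\]
Let $\pi_n$ be the upper-tail P-value of $\Lambda$, computed for $m$ independent uniform variables with ties randomized. By Theorem \ref{Texact}, $\pi_n$ is exactly uniform under $H_0$. The upper bound in the next theorem is that of Raghavachari (1970).

\begin{theorem}\label{TBah}
For every $(F,G)$ with $p>0$ and $\mu<\infty$,
\[
-n^{-1}\log\pi_n\to\mathcal K(F,G)\quad\text{in probability}.
\]
No valid P-value decreases faster, even if $G$ is known. More precisely, suppose that $P(\pi_n'\le u)\le u$ for all $u$ under every $P_{\lambda,G}$. Then under $P_{F,G}$, for every $\varepsilon>0$,
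\[
P\big(-n^{-1}\log\pi_n'>\mathcal K(F,G)+\varepsilon\big)\to0 .
\]
\end{theorem}
\begin{proof}
For the upper bound we may assume that $\mathcal K=\mathcal K(F,G)$ is finite. Let $L$ be the log-likelihood ratio of the sample between $P_{F,G}$ and $P_{p/\mu,G}$. A change of measure gives
\[
P\big(\pi_n'\le e^{-n(\mathcal K+\varepsilon)}\big)\le P\big(L>n(\mathcal K+\varepsilon/2)\big)+e^{-n\varepsilon/2}.
\]
The right side tends to zero by Lemma \ref{LKL} and the law of large numbers.

For the lower bound, $\Lambda$ has null mean one, so $\pi_n\le1/\Lambda$ by Markov's inequality. For each fixed $k$, Theorem \ref{TLLN} and \eqref{nopad} give
\[
-\frac1n\log\pi_n\ge\frac1n\sum_{j=1}^m\log q_k(U_j)-\frac{k\log2}{n}\ \longrightarrow\ p\int_0^1\rho\log q_k .
\]
Let $\bar\rho_l$ be the average of $\rho$ over the dyadic intervals of order $l$. The $q_k$ approximate each $\bar\rho_l$ uniformly, so
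\[
\sup_k\int\rho\log q_k\ge\int\bar\rho_l\log\bar\rho_l .
\]
Since $\bar\rho_l\to\rho$ almost everywhere, Fatou's lemma shows that the supremum is at least $\int\rho\log\rho$.
\end{proof}

\subsection{Efficiency near the null hypothesis}

The next theorem approximates the whole joint law of the ranks, so it applies to every test at once. We say that \emph{the replay reproduces} densities $\rho_n$ if the total variation distance between the laws of
\[
(\text{pilot},U_1,\dots,U_m)\quad\text{and}\quad(\text{pilot},W_1,\dots,W_m)
\]
tends to zero. Here the $W_j$ are independent with density $\rho_n$, and are independent of the pilot sample.

\begin{theorem}\label{TTV}
Fix $\lambda>0$, and let the hazard rates $h_n$ satisfy $\lambda/2\le h_n\le2\lambda$. Suppose that their reduced densities $\rho_n$ are Lipschitz with constants $L_n$. The replay reproduces $\rho_n$ under either of the following conditions:
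\begin{enumerate}
\item[(a)] $L_n^2(n/r+r)\to0$;
\item[(b)] $L_n^2\,n/r\to0$ and $b/(r\log n)\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
All quantities refer to $h_n$. The bounds on $h_n$ keep $p$ away from zero, and give $p/\mu\le2\lambda$ and $\rho_n\ge1/4$.

\emph{Step 1: the relevant clock times.} Put $x_*=4n/(\lambda r)$. Failures in the extended replay have total intensity at least $r\lambda/2$. So more than $n$ of them occur before $x_*$, with probability tending to one.

In case (a), put $x_0=0$. In case (b), put $x_0=\lambda^{-1}\log n$. Comparison with the hazard $2\lambda$ shows that $M(x)=O(1+x)$ uniformly in $n$. In case (b), the expected number of departures before $x_0$ is therefore $O(r\log n)=o(b)$. In both cases, with probability tending to one, all recorded failures occur in $[x_0,x_*]$.

In the extended replay, consider the $j$th failure after the $b$ ignored departures. Let $U_j'$ be its randomized rank if it occurs in $[x_0,x_*]$. Otherwise let $U_j'$ be an independent draw from $\rho_n$. By the above and \eqref{nopad}, $U_j'=U_j$ for all $j\le m$ with probability tending to one.

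\emph{Step 2: approach to equilibrium.} Since $h_n\ge\lambda/2$, a position started with a new item and a position started in equilibrium can share a Poisson stream of failures of rate $\lambda/2$. They can be made to agree after its first point. Hence $\kappa(x)\le e^{-\lambda x/2}$, and \eqref{DKW} gives
\begin{equation}\label{K2}
\E K_{x,r}^2\le 2/r+2e^{-\lambda x}.
\end{equation}

\emph{Step 3: the divergence of one rank.} Let $a_{(1)}\le\dots\le a_{(r)}$ be the ages just before time $x$, and put
\[
\varphi_x(u)=\rho_n\big(Q(a_{(\lceil ru\rceil)})\big),\qquad s_x=\int_0^1\varphi_x .
\]
The total failure intensity at time $x$ is $r(p/\mu)s_x$. By \eqref{mark}, the randomized rank of a failure at that time has conditional density $\varphi_x/s_x$. Also $|Q(a_{(\lceil ru\rceil)})-u|\le K_{x-,r}$ for all $u$. Using $\log z\le z-1$ and $s\log s\ge s-1$, we get
\begin{equation}\label{one}
s_x\KL(\varphi_x/s_x\,\|\,\rho_n)=\int\varphi_x\log\frac{\varphi_x}{\rho_n}-s_x\log s_x
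\le\int\frac{(\varphi_x-\rho_n)^2}{\rho_n}\le4L_n^2K_{x-,r}^2 .
\end{equation}

\emph{Step 4: summation.} By the chain rule and convexity of divergence, the divergence of the law of $(\text{pilot},U_1',\dots,U_m')$ from that of $(\text{pilot},W_1,\dots,W_m)$ is at most
\[
\E\sum_{\text{failure times }x\in[x_0,x_*]}\KL(\varphi_x/s_x\,\|\,\rho_n).
\]
The summand is predictable, so we may replace the sum by an integral against the failure intensity. By \eqref{one} and \eqref{K2}, the result is at most
\[
\int_{x_0}^{x_*}8\lambda rL_n^2\Big(\frac2r+2e^{-\lambda x}\Big)\dd x\le16L_n^2\Big(\frac{4n}{r}+re^{-\lambda x_0}\Big).
\]
This tends to zero in both cases. Pinsker's inequality and Step 1 complete the proof.
\end{proof}

\begin{remark}
With $r\sim n/\log^3n$ and $b\sim n/\log n$, condition (b) only requires $L_n=o(\log^{-3/2}n)$. The theorem thus reaches far beyond contiguous alternatives. For all these alternatives, any test of uniformity applied to the ranks has, up to $o(1)$, the power it would have on $m\sim np$ independent observations from $\rho_n$.
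\end{remark}

We now fix a null rate $\lambda$, and let $p$ and $Q$ refer to $P_{\lambda,G}$. For $g\in L^2(Q)$, put
\[
\ell_g=\delta g(T)-\lambda\int_0^Tg,\qquad \tilde g=g\circ Q^{-1}-\int g\dd Q,\qquad\sigma^2=\int_0^1\tilde g^2 .
\]
Under $P_{\lambda,G}$, the martingale isometry gives $\E\ell_g=0$ and $\E\ell_g^2=p\int g^2\dd Q$. A sequence $F_n$ is a \emph{local alternative in direction $g$} if
\[
\sqrt n\,\Big\{\big(\mathrm dP_{F_n,G}/\mathrm dP_{\lambda,G}\big)^{1/2}-1\Big\}\to\ell_g/2\quad\text{in }L^2(P_{\lambda,G}).
\]
Examples are $h_n=\lambda(1+g/\sqrt n)$ with $g$ bounded, and Weibull laws with shape $1+\theta/\sqrt n$. For such a sequence, the log-likelihood ratio of the sample equals $n^{-1/2}\sum_i\ell_g(T_i,\delta_i)-\frac12\E\ell_g^2+o_P(1)$ under $P_{\lambda,G}$, and the two sequences of laws are contiguous (van der Vaart, 1998, Lemma 25.14 and Chapter 6).

From the pilot sample, compute
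\[
\widehat Q(t)=\frac{\sum_i\min(T_i,t)}{\sum_i T_i},\qquad \widehat g=g\circ\widehat Q^{-1}.
\]
Let $\phi_g$ be the test that rejects for large $\sum_j\widehat g(U_j)$. Its critical value is computed for uniform variables given the pilot sample, with randomization at the boundary. By Theorem \ref{Texact}, $\phi_g$ is exact. It involves neither $\lambda$ nor $G$.

\begin{theorem}\label{TPit}
Let $F_n$ be a local alternative in direction $g$, with $\sigma>0$.
\begin{enumerate}
\item[(a)] The replay reproduces any densities $\rho_n^*$ such that $\sqrt n(\sqrt{\rho_n^*}-1)\to\tilde g/2$ in $L^2(0,1)$.
\item[(b)] The power of $\phi_g$ tends to $\Phi(\sigma\sqrt p-z_\alpha)$, where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.
\item[(c)] No sequence of level-$\alpha$ tests of $H_0$ has larger limiting power, even if $G$ is known.
\end{enumerate}
\end{theorem}
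\begin{proof}
(a) Let $f$ be smooth with compact support in $[0,\tau)$, and first take $h_n=\lambda(1+f/\sqrt n)$. Write $Q^{(n)}$ for the function $Q$ belonging to $h_n$. The reduced density is
\[
\rho_n=\frac{1+n^{-1/2}f\circ(Q^{(n)})^{-1}}{1+n^{-1/2}\int f\dd Q^{(n)}} .
\]
The derivative of $Q^{(n)}$ is bounded below on the support of $f$, uniformly in $n$. Hence $L_n=O(n^{-1/2})$, and condition (a) of Theorem \ref{TTV} follows from \eqref{tuning}. So the replay reproduces $\rho_n$ under $h_n$. Moreover $Q^{(n)}\to Q$, and dominated convergence gives $\sqrt n(\sqrt{\rho_n}-1)\to\tilde f/2$ in $L^2(0,1)$.

Now compare $F_n$ with $h_n$. Total variation distance is at most Hellinger distance, and squared Hellinger distance is subadditive over products. The distance between the laws of the two censored samples therefore has upper limit at most
\[
\tfrac12\big(\E\ell_{g-f}^2\big)^{1/2}\le\tfrac12\|g-f\|_{L^2(Q)} .
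\]
The same bound holds for the outputs of the replay and for the pilot samples. It also holds for samples of size $m\le n$ from $\rho_n^*$ and $\rho_n$. The functions $f$ are dense in $L^2(Q)$, so (a) follows from the triangle inequality.

(b) Under the null hypothesis, $\widehat Q\to Q$ uniformly in probability. For bounded continuous $f$, it follows that $f\circ\widehat Q^{-1}\to f\circ Q^{-1}$ in $L^2(0,1)$ in probability. The law of large numbers gives $\int(g-f)^2\dd\widehat Q\to\int(g-f)^2\dd Q$. Approximating $g$ by $f$, we obtain $\widehat g\to g\circ Q^{-1}$ in $L^2(0,1)$ in probability.

For uniform $W_j$ independent of the pilot sample, a conditional variance calculation now gives
\[
m^{-1/2}\sum_j\Big(\widehat g(W_j)-\int_0^1\widehat g\Big)=m^{-1/2}\sum_j\tilde g(W_j)+o_P(1).
\]
The right side converges to $N(0,\sigma^2)$, so the critical value for the left side tends to $\sigma z_\alpha$. Since $m/n\to p$, Le Cam's third lemma gives the limit $N(\sigma^2\sqrt p,\sigma^2)$ when the $W_j$ have density $\rho_n^*$. Part (a) transfers this limit to the $U_j$.

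(c) Put $\bar g=\int g\dd Q$. The exponential laws with rates $\lambda(1+\bar g/\sqrt n)$ belong to $H_0$ and have direction $\bar g$. Under them, the log-likelihood ratio of $F_n$ is asymptotically $N(-I/2,I)$, where $I=\E\ell_{g-\bar g}^2=p\sigma^2$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(\sqrt I-z_\alpha)$.
\end{proof}

\begin{remark}
Taking $g(t)=\pm\log t$ in Corollary \ref{CWeib} gives one-sided tests for the Weibull shape that are both exact and locally efficient.
\end{remark}

\begin{remark}
For uniform variables, the Hoeffding projection of \eqref{stat} is $m^{-1}\sum_j\{3(1-U_j)^2-1\}$. By Theorem \ref{TPit}(a), under a local alternative,
\[
\sqrt m\,\widetilde\Delta\ \to\ N\Big(3\sqrt p\int_0^1(1-u)^2\tilde g(u)\dd u,\ \frac45\Big).
\]
Without censoring this is also the limit of $\sqrt n\,\widehat\Delta^*$, whose influence function is $\ell_f$ with $f=3(1-Q)^2-1$. The censored version therefore loses no local power when no censoring occurs.
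\end{remark}

\section{The case of adaptive censoring}\label{S4}

Counting process methods usually allow censoring to depend on earlier failures. The replay does not, because it changes the order in which the data are revealed. We show that exactness is impossible in that generality.

A \emph{two-stage scheme} starts all items together and inspects the failures at a fixed time $s$. Depending on what has been seen, it censors all survivors either at $s$ or at a fixed later time $c$.

\begin{theorem}\label{Tadapt}
Suppose that a test, as a function of the censored sample, rejects with probability exactly $\alpha$ for every exponential law and every two-stage scheme. Then it rejects with probability $\alpha$ for every absolutely continuous $F$ and every two-stage scheme.
\end{theorem}
\begin{proof}
We may average the test over permutations of the items. Let $\psi_k(t;c)$ be its rejection probability minus $\alpha$ when failures occur at $t_1<\dots<t_k<c$ and the other items are censored at $c$. Let $\Psi_c$ be the corresponding random variable for the sample censored at $c$. We show by induction on $k$ that $\psi_k(\cdot\,;c)=0$ almost everywhere, for every $c$. This implies the theorem.

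As $\lambda\to0$, the density of exactly $k$ failures before $c$ is $\frac{n!}{(n-k)!}\lambda^k(1+O(\lambda))$. Letting $\lambda\to0$ in $\E\Psi_c=0$ gives $\psi_0(c)=0$.

Suppose that the claim holds below $k$. Let $A$ be an event determined at time $s<c$. Compare the scheme that always stops at $s$ with the one that continues to $c$ on $A$. This gives
\begin{equation}\label{mart}
\E\big[(\Psi_c-\Psi_s)I_A\big]=0\quad\text{for all }\lambda .
\end{equation}
First let $A$ be the event of exactly $k$ failures by time $s$, with times in a Borel set $D$. The terms of order $\lambda^k$ in \eqref{mart} give $\int_D\{\psi_k(t;c)-\psi_k(t;s)\}\dd t=0$. Thus $\psi_k(t;c)=\psi_k(t;s)$ for almost every $t$ with $t_k<s$.

Next apply \eqref{mart} to times $s'<s$, where $A$ is the event of exactly $k-1$ failures by time $s'$, with times in a Borel set $D$. The terms with $k-1$ failures vanish by the induction hypothesis. Those of order $\lambda^k$ show that $\psi_k(\cdot\,;s)$, and hence $\psi_k(\cdot\,;c)$, has integral zero over $D\times(s',s)$. This holds for all $0<s'<s<c$ and all such $D$. Hence $\psi_k(\cdot\,;c)=0$ almost everywhere.
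\end{proof}

\begin{remark}
The step $k=0$ uses only a fixed censoring time. It shows that every exact test in the sense of Section 1 must reject with probability $\alpha$ when all items are censored at a common time. Some randomization is therefore necessary.
\end{remark}

\section{Conclusion}

Replaying a censored sample through a replacement scheme gives a complete sample with an exactly known null distribution. Every scale-invariant test of exponentiality thereby acquires an exact version under unknown independent censoring. The reduction preserves both the Bahadur slope and the local power envelope. For the NDSE test it gives exact size and consistency against every INDSE distribution whose ageing is visible within the follow-up period.

Finite-sample unbiasedness is proved here for increasing failure rate alternatives, and not for the whole INDSE class. The efficiency results are asymptotic. The pilot sample and the unused items cost power in small samples, and we have not studied the best finite-sample choice of $r$, $b$ and $m$.

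\begin{thebibliography}{99}
\bibitem{AH} Aalen, O. O. and Hoem, J. M. (1978). Random time changes for multivariate counting processes. \emph{Scand. Actuar. J.} 1978, 81--101.
\bibitem{As} Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.
\bibitem{BP} Barlow, R. E. and Proschan, F. (1969). A note on tests for monotone failure rate based on incomplete data. \emph{Ann. Math. Statist.} 40, 595--600.
\bibitem{Br} Br\'emaud, P. (1981). \emph{Point Processes and Queues}. Springer.
\bibitem{CHL} Chen, Y. Y., Hollander, M. and Langberg, N. A. (1983). Testing whether new is better than used with randomly censored data. \emph{Ann. Statist.} 11, 267--274.
\bibitem{Cox} Cox, D. R. (1975). Partial likelihood. \emph{Biometrika} 62, 269--276.
\bibitem{CM} Cupari\'c, M. and Milo\v sevi\'c, B. (2022). New characterization-based exponentiality tests for randomly censored data. \emph{TEST} 31, 461--487.
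\bibitem{Ep} Epstein, B. (1960). Tests for the validity of the assumption that the underlying distribution of life is exponential, Part I. \emph{Technometrics} 2, 83--101.
\bibitem{EU} Escanciano, J. C. and de U\~na-\'Alvarez, J. (2026). Goodness-of-fit tests for censored and truncated data: maximum mean discrepancy over regular functionals. arXiv:2602.08108.
\bibitem{Gi} Gill, R. D. (1986). The total time on test plot and the cumulative total time on test statistic for a counting process. \emph{Ann. Statist.} 14, 1234--1239.
\bibitem{Ja} Jahanshahi, S. M. A., Zarei, H. and Khammar, A. H. (2020). On cumulative residual extropy. \emph{Probab. Engrg. Inform. Sci.} 34, 605--625.
\bibitem{KG} Kandpal, G. and Gupta, N. (2024). A goodness-of-fit test for testing exponentiality based on normalized dynamic survival extropy. arXiv preprint. Published in \emph{Math. Slovaca}, doi:10.1515/ms-2025-0050.
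\bibitem{KA} Kattumannil, S. K. and Anisha, P. (2019). A simple non-parametric test for decreasing mean time to failure. \emph{Statist. Papers} 60, 73--87.
\bibitem{KS} Koul, H. L. and Susarla, V. (1980). Testing for new better than used in expectation with incomplete data. \emph{J. Amer. Statist. Assoc.} 75, 952--956.
\bibitem{Lad} Lad, F., Sanfilippo, G. and Agr\`o, G. (2015). Extropy: complementary dual of entropy. \emph{Statist. Sci.} 30, 40--58.
\bibitem{Ma} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem{OB} O'Brien, P. C. (1978). A nonparametric test for association with censored data. \emph{Biometrics} 34, 243--250.
\bibitem{Ra} Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. \emph{Ann. Math. Statist.} 41, 1695--1699.
\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
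\end{thebibliography}

\end{document}
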